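# GRADIENT DESCENT TRAINS WIDE NOISY RECURRENT NETWORKS INTO NEAR-OPTIMAL FILTERS WHEN THE TARGET IDENTIFIES THE PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recurrent neural networks (RNN) can approximate optimal filters, but approximation theorems do not say whether training finds suitable weights. We study this question for a finite tanh network with logistic noise in its hidden state. The objective $L$ is the squared error over a fixed horizon $T$, plus activity and weight penalties with vanishing coefficients. We assume a continuous sensor, nondegenerate Gaussian observation noise and finite fourth moments. We also assume that the regression target $\tau$ is *identifying*: its posterior mean, as a function of the observation, determines the prior. For any $\epsilon>0$ and any level $L_0$, we show that all sufficiently large networks satisfy (informal)

$$L\le L_0,\quad \nabla L=0,\quad \nabla^2L\succcurlyeq0\quad\Longrightarrow\quad \max_{k\le T}\big\|\hat\tau_k-\mathbb E[\tau(x_k)|Y_k]\big\|<\epsilon .$$

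At these points the hidden variables also determine the whole conditional distribution of the state to accuracy $\epsilon$. Consequently, given enough sample paths and a small step size, backpropagation through time converges to a near-optimal filter from almost every initialization below the level $L_0$. No finite dimensional filter or contraction is assumed. The state itself is identifying for injective linear sensors, and for the cubic sensor with additive Gaussian process noise. For any other continuous sensor, finitely many auxiliary targets suffice, and without them spurious local minima can occur at every network size. We give no rates for network size or training time.

## 1 INTRODUCTION

An RNN based filter is usually built by sampling paths of a dynamic system and minimizing the squared estimation error by gradient descent. The loss is nonconvex, and it does not tell the hidden variables what to store. The conditional mean generally obeys no recursion of its own, so the network must discover further statistics of the posterior without being given them as targets.

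We consider the system

$$\begin{cases}x_k=f(x_{k-1})+g(x_{k-1})w_{k-1},\\ y_k=h(x_k)+v_k,\end{cases}\tag{1}$$

with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$ and Borel functions $f,g,h$. The variables $x_0$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are mutually independent. We write $Y_k=(y_1,\dots,y_k)$.

Lo (1994) showed that RNN can approximate the optimal filter on a finite horizon. Our starting point is *Recurrent neural networks are universal filters* (Xu et al. (2019)), which treats the infinite horizon for finite dimensional filters under a contraction condition. That paper interprets hidden variables as sufficient statistics, and observes that squared error training also succeeds for the cubic sensor, which its theorem does not cover. Bishop & Bonilla (2023) gave further existence results. Convergence of training is known for linear systems, under a root condition (Hardt et al. (2018)) or with a regularizer that keeps the hidden state informative (Umenberger et al. (2022)). For nonlinear RNN, Allen-Zhu & Li (2019) linearize around a random initialization, and Agazzi et al. (2023) prove optimality of mean-field fixed points under expressivity conditions at initialization. Langford et al. (2009) and Sun et al. (2016) learn filters by successive regressions, and prove consistency when each is solved perfectly. Bach et al. (2026) train with strictly proper scoring rules, whose population minimizer is the filter under realizability. To our knowledge, no earlier result shows that backpropagation through time on the squared error builds a near-optimal nonlinear filter from an uninformative hidden state.

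Under the assumptions in the abstract, our **contributions** are the following:

- Every second-order stationary point of a sufficiently large noisy RNN, below a prescribed objective level, is a near-optimal filter. Its hidden variables are approximately sufficient statistics (Theorem 1).
- Gradient descent on all weights, using finitely many paths, converges to such a filter from almost every initialization below that level (Theorem 2). For stationary systems, two periodically restarted copies are accurate for all time (Corollary 1).
- We verify identifiability in four settings, one of which needs no state labels (Theorem 3). We also show that it cannot be dropped (Proposition 1).

Finding negative curvature in unused units is a known idea for feedforward networks (Fukumizu & Amari (2000), Haeffele & Vidal (2017)). Here no unit is assumed unused. We instead average a likelihood-ratio formula for the Hessian, in the manner of Williams (1992), over all hidden coordinates.

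## 2 PRELIMINARY: BAYESIAN FILTERING AND IDENTIFYING TARGETS

We write $|\cdot|$ for Euclidean, Frobenius and $\ell^2$ norms, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $p(\psi)=\int\psi\,dp$. Probability measures carry the bounded Lipschitz metric $\operatorname{dist}$, which metrizes weak convergence.

Suppose $R\succ0$ and put $\ell(y,x)=\exp\big(y^TR^{-1}h(x)-\frac12h(x)^TR^{-1}h(x)\big)$. For each $y$ this is positive and bounded in $x$.

**Updating Step.** A prior $p$ and an observation $y$ give the posterior $p^y(dx)\propto\ell(y,x)\,p(dx)$.

**Prediction Step.** With $P(x,\cdot)=\mathcal N(f(x),g(x)Qg(x)^T)$, the next prior is $\Phi(p,y)=\int P(x,\cdot)\,p^y(dx)$.

Thus $\pi_k:=\operatorname{Law}(x_k|Y_{k-1})$ satisfies $\pi_{k+1}=\Phi(\pi_k,y_k)$. Every $\pi_k$ lies in $\mathcal P$, the weakly closed convex hull of the laws $P(x,\cdot)$.

A *target* is a finite or countable list $\tau=(\tau_l)$ of continuous real functions on $\mathbb R^n$. The main example is $\tau(x)=x$.

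**Definition 1** (Identifying Target). *The target is identifying if any $p,\tilde p\in\mathcal P$ that integrate $|\tau|^2$ and satisfy $p^y(\tau)=\tilde p^{\,y}(\tau)$ for all $y$ are equal.*

We use two standard facts about relative entropy. The second is the discrete form of an observation of Clark et al. (1999).

**Lemma 1.** *(i) Let $\pi$ be a random probability measure, $\mathcal A$ a $\sigma$-field and $\bar\pi=\mathbb E[\pi|\mathcal A]$. For every $\mathcal A$-measurable probability measure $\eta$,*
$$\mathbb E\,\mathrm{KL}(\pi\|\eta)=\mathbb E\,\mathrm{KL}(\pi\|\bar\pi)+\mathbb E\,\mathrm{KL}(\bar\pi\|\eta).$$
*(ii) If $y=h(x)+v$ with independent $x\sim p$ and $v\sim\mathcal N(0,R)$, then $\mathbb E\,\mathrm{KL}(\Phi(p,y)\|\Phi(\tilde p,y))\le\mathrm{KL}(p\|\tilde p)$.*

*Proof.* See Appendix A.1. □

## 3 RNN BASED FILTER'S ARCHITECTURE AND TRAINING OBJECTIVE

We use the three-part architecture of Xu et al. (2019), with one layer in each part and noise added to the hidden state $s_k\in\mathbb R^d$. With $z_k=(s_{k-1},y_k)$,

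$$\begin{aligned}
\text{update:}\quad&\varphi(z_k)=M^{-1/2}\tanh\big(U(z_k,1)\big)\in\mathbb R^M,\\
\text{prediction:}\quad&a_k=\tanh\big(W\varphi(z_k)\big),\qquad s_k=a_k+\sigma\xi_k,\\
\text{estimation:}\quad&\hat\tau_k=V\varphi(z_k)\in\mathbb R^q .
\end{aligned}\tag{2}$$

We start from $a_0=0$ and $s_0=\sigma\xi_0$. The noise level $\sigma>0$ is fixed and arbitrary. The coordinates $\xi_k^j$ are independent of each other and of the system, with logistic density $\varrho(\xi)=1/(2\cosh^2\xi)$. The noise is present both in training and in use. The weights $\theta=(U,W,V)$ are shared across time, and the network is not told $k$. Note that $|\varphi|\le1$.

The output estimates $\tau^{(q)}=(\tau_1,\dots,\tau_q)$. If the list $\tau$ is finite, $q$ is always its length.

For each $d$, draw a sequence of independent standard Gaussian vectors in $\mathbb R^{d+m+1}$. Let $U^0$ have the first $M$ of them as rows, and put $\theta^0=(U^0,0,0)$. Fix a horizon $T\ge2$, and let $K$ be uniform on $\{1,\dots,T\}$ and independent of everything else. The objective is

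$$L(\theta)=\mathbb E\Big[\,|\tau^{(q)}(x_K)-\hat\tau_K|^2+\lambda|a_K|^2\Big]+\mu|\theta-\theta^0|^2,\qquad\lambda=d^{-1/2},\quad\mu=M^{-1/2}.\tag{3}$$

The empirical objective $L_N$ replaces the expectation by the average over $k\le T$ and over $N$ independent draws of the system path and the noise $\xi$. Backpropagation through time computes $\nabla L_N$.

A *second-order stationary point* is a point with zero gradient and positive semidefinite Hessian. Every local minimum is one.

**Definition 2** ($\epsilon$-Optimal Network). *The network is $\epsilon$-optimal if there is a continuous map $\nu$ from $\mathbb R^d$ to the probability measures on $\mathbb R^n$ such that, for all $1\le k\le T$,*
$$\big\|\hat\tau_k-\mathbb E[\tau^{(q)}(x_k)|Y_k]\big\|<\epsilon,\qquad\mathbb E\operatorname{dist}\big(\nu(s_{k-1}),\pi_k\big)<\epsilon .$$

## 4 TRAINED RNN BASED FILTER IS NEAR-OPTIMAL

Two questions arise about this training procedure:

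1. Can it stop at a network that forgets information needed only much later?
2. For which systems is the squared error of the state enough to prevent this?

We make two assumptions.

**Assumption 1.** *The sensor $h$ is continuous, $R\succ0$, and $\mathbb E\big[|\tau(x_k)|^4+|h(x_k)|^4\big]<\infty$ for $1\le k\le T$.*

**Assumption 2.** *The target $\tau$ is identifying.*

On bounded sets of weights, the loss of one path and its first two derivatives are bounded by a constant times
$$\max_k|\tau(x_k)|^2+\big(1+\max_k|\tau(x_k)|\big)\big(1+\max_k(|y_k|+|\xi_{k-1}|)\big)^2 .$$
This is integrable under Assumption 1. Hence $L$ is $C^2$, and the strong law of large numbers gives $L_N\to L$ in $C^2$ on bounded sets almost surely.

### 4.1 SECOND-ORDER STATIONARY POINTS ARE NEAR-OPTIMAL FILTERS

For any network, define
$$\nu(s)=\operatorname{Law}(x_K|s_{K-1}=s),\qquad\bar\tau(s,y)=\nu(s)^y(\tau^{(q)}),\qquad r=\tau^{(q)}(x_K)-\bar\tau(z_K).$$
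Then $\bar\tau(z_K)=\mathbb E[\tau^{(q)}(x_K)|z_K]$. By Bayes' rule,

$$\nu(s)(\psi)=\frac{\mathbb E[\psi(x_K)\omega(s)]}{\mathbb E[\omega(s)]},\qquad\omega(s)=\prod_{j=1}^d\varrho\Big(\frac{s^j-a^j_{K-1}}\sigma\Big).\tag{4}$$

Since $|\varrho'/\varrho|\le2$, the map $\nu$ is $4\sqrt d/\sigma$-Lipschitz, whatever the weights are.

Let $\mathcal T_d$ be the set of $d$-Lipschitz functions $\mathbb R^{d+m}\to[-1,1]$. The key lemma says that the residual is nearly uncorrelated with what the network saw one step earlier.

**Lemma 2.** *Suppose Assumption 1 holds and fix $L_0>0$. There is a constant $C$, independent of $q$ and $d$, with the following property. For each $q$ and $d$, almost surely for all sufficiently large $M$, every second-order stationary point of $L$ with $L\le L_0$ satisfies*

$$\|\hat\tau_K-\bar\tau(z_K)\|\le1/d,\tag{5}$$

$$\big|\mathbb E\big[r_l\,\alpha(z_K)\,u(z_{K-1})\,\mathbb 1_{K\ge2}\big]\big|\le Cd^{-1/8}\qquad(l\le q;\ \alpha,u\in\mathcal T_d).\tag{6}$$

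*Proof.* See Appendices A.2 and A.3. □

Inequality (6) looks back only one step. Our main result uses identifiability and the Markov property to extend it to the whole history.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $\epsilon>0$ and $L_0>0$ there are $q_0$ and $d_0$ with the following property. If $q\ge q_0$ and $d\ge d_0$, then almost surely, for all sufficiently large $M$, every second-order stationary point of (3) with $L\le L_0$ is $\epsilon$-optimal.*

*Proof.* Take any sequence of networks, indexed by $j$, that satisfy (5) and (6), with $d\to\infty$ and $q$ tending to the length of $\tau$. By Lemma 2, it suffices to show that both errors in Definition 2 tend to zero along a subsequence.

**Step 1: Passing to a limit.** Let $\nu^j_k$ be the random measure $\nu(s_k)$ of network $j$, for $0\le k<T$. We have $\mathbb E\nu_k^j\le T\operatorname{Law}(x_K)$. Hence the variables $\nu_k^j$ and $\nu_k^j(|\tau|^2)$ are tight. Along a subsequence they converge in law, jointly with $(x,y)=(x_k,y_k)_{k\le T}$. Call the limiting measures $\nu_k$, and keep $K$ independent. The law of $(x,y)$ does not depend on $j$. By Lusin's theorem, any fixed Borel function of $(x,y)$, such as $\pi_k$, may therefore be included in the joint convergence.

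The limit has three properties.

(a) *Given $Y_{k-1}$, the tuple $(\nu_0,\dots,\nu_{k-1})$ is independent of $(x,y)$.* For bounded continuous $F$ and $G$,
$$\mathbb E\big[\big(F(x,y)-\mathbb E[F(x,y)|Y_{k-1}]\big)\,G(Y_{k-1},\nu^j_0,\dots,\nu^j_{k-1})\big]=0,$$
and this identity passes to the limit.

(b) *$\operatorname{Law}(x_K|\nu_{K-1})=\nu_{K-1}$.* This follows from $\mathbb E[(\psi(x_K)-\nu^j_{K-1}(\psi))G(\nu^j_{K-1})]=0$ for bounded continuous $\psi$ and $G$.

(c) *For every $l$ and all bounded Lipschitz $F$ and $G$,*
$$\mathbb E\big[\big(\tau_l(x_K)-\nu_{K-1}^{y_K}(\tau_l)\big)\,F(\nu_{K-1},y_K)\,G(\nu_{K-2},y_{K-1})\,\mathbb 1_{K\ge2}\big]=0.\tag{7}$$
To see this, normalize $|F|,|G|\le1$. The functions $F(\nu(s),y)$ and $G(\nu(s),y)$ are $O(\sqrt d)$-Lipschitz, so they lie in $\mathcal T_d$ for large $d$ and (6) applies. The map $(p,y)\mapsto p^y(\tau_l)$ is continuous along convergent sequences with $p(|\tau|^2)$ bounded. By Skorokhod's representation, the posterior means therefore converge jointly in law with the other variables. They are bounded in $L^4$, being conditional expectations of $\tau_l(x_K)$. This gives (7).

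**Step 2: The previous step carries no further information.** Put $\mathcal F=\sigma(K,Y_{K-1},\nu_0,\dots,\nu_{K-1})$. By (a), $\operatorname{Law}(x_K|\mathcal F)=\pi_K$, and $y_K\sim\mathcal N(h(x_K),R)$ given $\mathcal F$ and $x_K$. So for $\mathcal A\subset\mathcal F$, the measure $p_{\mathcal A}=\mathbb E[\pi_K|\mathcal A]$ almost surely lies in $\mathcal P$ and integrates $|\tau|^2$, and
$$\mathbb E[\tau_l(x_K)|\mathcal A,y_K]=p_{\mathcal A}^{y_K}(\tau_l).$$

Let $\mathcal A$ be generated by $\nu_{K-1}$, the event $\{K\ge2\}$, and the pair $(\nu_{K-2},y_{K-1})$ on that event. By (b), the residual in (7) is also orthogonal to $F(\nu_{K-1},y_K)$. A monotone class argument shows that its conditional mean given $\mathcal A$ and $y_K$ is zero. Thus $p_{\mathcal A}^{y_K}(\tau_l)=\nu_{K-1}^{y_K}(\tau_l)$ for every $l$.

Given $\mathcal A$, the observation $y_K$ has a positive density, and both sides are continuous in $y$. The equality therefore holds for all $y$, and Assumption 2 yields

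$$\mathbb E[\pi_K|\mathcal A]=\nu_{K-1}.\tag{8}$$

**Step 3: The limit is the Bayesian filter.** Put $D_k=\mathbb E\,\mathrm{KL}(\pi_k\|\nu_{k-1})$. By Lemma 1(i) with $\eta=\operatorname{Law}(x_K)$,
$$\frac1T\sum_{k\le T}D_k\le I(x_K;K,Y_{K-1})\le\log T+I(x_1,\dots,x_T;Y_T)<\infty .$$
The last mutual information is that of a Gaussian channel with finite input power.

Let $c(\nu_{K-1})=\operatorname{Law}(x_K|\nu_{K-1},K<T)$, and put $D'_k=\mathbb E\,\mathrm{KL}(\pi_k\|c(\nu_{k-1}))$ for $k<T$. Lemma 1(i), applied conditionally on $K<T$, gives

$$\sum_{k<T}D_k=\sum_{k<T}D'_k+\sum_{k<T}\mathbb E\,\mathrm{KL}\big(c(\nu_{k-1})\|\nu_{k-1}\big).\tag{9}$$

Now let $\eta=\pi_1$ on $\{K=1\}$ and $\eta=\Phi(c(\nu_{K-2}),y_{K-1})$ on $\{K\ge2\}$. This is $\mathcal A$-measurable. By (8) and Lemma 1(i), and then by (a) and Lemma 1(ii),

$$\sum_{k\le T}D_k+T\,\mathbb E\,\mathrm{KL}(\nu_{K-1}\|\eta)=T\,\mathbb E\,\mathrm{KL}(\pi_K\|\eta)\le\sum_{k<T}D'_k.\tag{10}$$

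Substituting (9) and cancelling finite terms, we obtain
$$D_T+T\,\mathbb E\,\mathrm{KL}(\nu_{K-1}\|\eta)+\sum_{k<T}\mathbb E\,\mathrm{KL}\big(c(\nu_{k-1})\|\nu_{k-1}\big)\le0 .$$
Every term vanishes. Hence $\nu_0=\pi_1$ and $\nu_k=\Phi(\nu_{k-1},y_k)$ for $1\le k<T$. By induction, $\nu_{k-1}=\pi_k$ for all $k\le T$.

**Step 4: Returning to the networks.** Joint convergence now gives $\mathbb E\operatorname{dist}(\nu^j_{k-1},\pi_k)\to0$. For each $l$, the difference $\bar\tau_l(z_K)-\pi_K^{y_K}(\tau_l)$ tends to zero in law. It is bounded in $L^4$, so it tends to zero in $L^2$. Its mean square is at most $4\mathbb E\tau_l(x_K)^2$, which is summable in $l$. Together with (5), this gives
$$\big\|\hat\tau_K-\pi_K^{y_K}(\tau^{(q)})\big\|\to0 .$$
Finally, $\pi_k^{y_k}(\tau^{(q)})=\mathbb E[\tau^{(q)}(x_k)|Y_k]$ and $\mathbb P(K=k)=1/T$. □

### 4.2 GRADIENT DESCENT FINDS A NEAR-OPTIMAL FILTER

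We use two published facts about gradient descent on a $C^2$ function with Hessian norm at most $b$, with a constant step smaller than $1/b$.

- The initial points from which it converges to a critical point with a negative Hessian eigenvalue form a Lebesgue null set (Lee et al. (2019)).
- If the iterates stay in a compact set near which the function is real analytic, they converge to a critical point (Absil et al. (2005)).

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and choose $q,d,M$ as in Theorem 1. Almost surely, for all sufficiently large $N$ and every sufficiently small constant step size, the following holds. From Lebesgue-almost every initial point with $L_N\le L_0$, gradient descent on $L_N$ converges to an $\epsilon$-optimal network.*

*Proof.* The set of $\epsilon$-optimal weights is open, since both errors are continuous in $\theta$ for a fixed map $\nu$. Each set $\{L_N\le L_0\}$ lies in the ball $\mathcal B=\{\mu|\theta-\theta^0|^2\le L_0\}$.

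Suppose that for infinitely many $N$, some second-order stationary point of $L_N$ in this set is not $\epsilon$-optimal. By $C^2$ convergence, a limit point is a second-order stationary point of $L$ with $L\le L_0$. It is not $\epsilon$-optimal, which contradicts Theorem 1. So for large $N$ there is no such point.

Fix such an $N$. Multiply the nonnegative function $L_N-\mu|\theta-\theta^0|^2$ by a smooth compactly supported cutoff, with values in $[0,1]$ and equal to one near $\mathcal B$. Adding back the weight penalty gives an objective with bounded Hessian that dominates $\mu|\theta-\theta^0|^2$. Gradient descent with a small step decreases this objective. The iterates therefore stay in $\mathcal B$, where they coincide with those for the analytic function $L_N$. By the two facts above, they converge from almost every initial point to a second-order stationary point with $L_N\le L_0$. □

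If $L_0>\mathbb E|\tau(x_K)|^2$ and $N$ is large, the admissible initial points include a neighborhood of $\theta^0$. At $\theta^0$ the hidden state is pure noise, so the memory of the final filter is created by training.

**Corollary 1.** *Suppose in addition that $(x_k)$ is stationary and that the first $n$ targets are the coordinates of $x$. For every $\epsilon>0$ there is an even horizon $T$ such that two periodically restarted copies of any $\epsilon$-optimal network with $q\ge n$ give an estimate satisfying*
$$\sup_{k\ge1}\big\|\hat x_k-\mathbb E[x_k|Y_k]\big\|\le2\epsilon .$$

*Proof.* By stationarity, $e_i=\|x_i-\mathbb E[x_i|Y_i]\|^2$ decreases to a limit $e_\infty$. Choose $T$ with $e_{T/2}-e_\infty\le\epsilon^2$. Start a run of length $T$ every $T/2$ steps, and read the older active run. At time $k$ it has seen either all observations, or the last $i$ with $T/2<i\le T$. In the second case, the two conditional means differ in norm by $(e_i-e_k)^{1/2}\le\epsilon$. □

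### 4.3 KALMAN FILTER, CUBIC SENSOR AND GENERAL SYSTEMS

**Theorem 3.** *Let $h$ be continuous and $R\succ0$. The target is identifying in each of the following cases.*

*(a) $h$ is injective and its coordinates are finite linear combinations of targets. In particular, $\tau(x)=x$ is identifying when $h(x)=Hx$ and $H$ has full column rank.*

*(b) $n=m=1$, $h$ is a nonzero multiple of $x^3$, $gQg^T$ is a positive constant, and $\tau(x)=x$. The drift $f$ is arbitrary.*

*(c) The system is arbitrary, and $\tau$ consists of $x$ followed by the functions $2^{-l}\cos(\omega_l\cdot x)$ and $2^{-l}\sin(\omega_l\cdot x)$, where $(\omega_l)$ is dense in $\mathbb R^n$.*

*(d) $f$ and $g$ are continuous, the law of $(y_1,y_2,\dots)$ determines the law of $x_0$, and $\tau_l(x)=2^{-l}\mathbb E[\psi_l(y_1,y_2,\dots)|x_0=x]$. Here $(\psi_l)$ lists the sines and cosines of all finite rational linear combinations of observation coordinates.*

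*Proof.* See Appendix A.4. □

Cases (a) and (b) cover both systems in the experiments of Xu et al. (2019), with the state as the only target. In case (c), Theorem 1 uses only finitely many of the auxiliary targets.

Case (d) needs no state labels. Given the path up to time $k$, the observed quantity $2^{-l}\psi_l(y_{k+1},y_{k+2},\dots)$ has conditional mean $\tau_l(x_k)$. Using it as the label adds a nonnegative constant to $L$, so both proofs apply unchanged. A network trained only to predict these features of future observations therefore learns an approximately sufficient statistic for the hidden state.

Some condition on the target is necessary.

**Proposition 1.** *There is a stationary polynomial system (1) satisfying Assumption 1 with $\tau(x)=x$ for which the following holds. For every $T\ge3$ and all $d,M,U^0$, the point $\theta^0$ is a local minimum of $L$ with positive definite Hessian. Its output is zero, but the optimal filter is not.*

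*Proof.* See Appendix A.5. □

## 5 CONCLUSION

For wide noisy RNN with an identifying target, second-order stationarity of the regularized squared error, below a fixed objective level, forces approximate Bayesian filtering on the training horizon. This gives convergence of backpropagation through time, and it justifies reading the trained hidden variables as sufficient statistics. The proof uses compactness and gives no bounds on network size, sample size or training time. Obtaining such bounds, and removing the restarts from Corollary 1, remain open.

## REFERENCES

P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

A. Agazzi, J. Lu, S. Mukherjee. Global optimality of Elman-type RNN in the mean-field regime. arXiv:2303.06726, 2023.

Z. Allen-Zhu, Y. Li. Can SGD learn recurrent neural networks with provable generalization? *NeurIPS*, 2019.

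E. Bach, R. Baptista, J. Bröcker, B. Chen, A. Stuart. Learning probabilistic filters with strictly proper scoring rules. arXiv:2606.26497, 2026.

A. Bishop, E. Bonilla. Recurrent neural networks and universal approximation of Bayesian filters. *AISTATS*, 2023.

J. Clark, D. Ocone, C. Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. *Math. Control Signals Systems*, 1999.

B. Efron. Tweedie's formula and selection bias. *JASA*, 2011.

A. Erdélyi. *Asymptotic Expansions*. Dover, 1956.

K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.

B. Haeffele, R. Vidal. Global optimality in neural network training. *CVPR*, 2017.

M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 2018.

K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.

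J. Langford, R. Salakhutdinov, T. Zhang. Learning nonlinear dynamic models. *ICML*, 2009.

J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

J. T.-H. Lo. Synthetic approach to optimal filtering. *IEEE Trans. Neural Networks*, 1994.

W. Sun, A. Venkatraman, B. Boots, J. A. Bagnell. Learning to filter with predictive state inference machines. *ICML*, 2016.

J. Umenberger, M. Simchowitz, J. Perdomo, K. Zhang, R. Tedrake. Globally convergent policy search over dynamic filters for output estimation. arXiv:2202.11659, 2022.

R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

W. Xu, X. Chen, S. S.-T. Yau. Recurrent neural networks are universal filters. Manuscript, 2019.

# A APPENDIX

## A.1 PROOF OF LEMMA 1

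(i) The left side is the relative entropy between the joint laws $\mathbb P\otimes\pi$ and $\mathbb P\otimes\eta$. Restricted to $\mathcal A$ and the state variable, these become $\mathbb P\otimes\bar\pi$ and $\mathbb P\otimes\eta$. Under the second law, the conditional distribution of the sample point given $\mathcal A$ and the state does not depend on $\eta$. The chain rule thus writes the left side as $\mathbb E\,\mathrm{KL}(\bar\pi\|\eta)$ plus a term independent of $\eta$. Taking $\eta=\bar\pi$ identifies that term.

(ii) The joint laws of $(x,y)$ under $p$ and $\tilde p$ have relative entropy $\mathrm{KL}(p\|\tilde p)$. By the chain rule, this is at least $\mathbb E\,\mathrm{KL}(p^y\|\tilde p^{\,y})$. Applying the kernel $P$ cannot increase relative entropy. □

## A.2 PROOF OF LEMMA 2: THE ESTIMATION NETWORK

Fix $q$ and $d$. Here and in A.3, consider any sequence of second-order stationary points with $L\le L_0$ and $M\to\infty$. Let $\Lambda=\operatorname{Law}(\sigma\xi_0)\otimes\operatorname{Law}(y_K)$. Since $|a^j_k|\le1$ and $|\varrho'/\varrho|\le2$, all weights satisfy

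$$\operatorname{Law}(z_k)\le Te^{2d/\sigma}\Lambda\qquad(1\le k\le T).\tag{11}$$

**Step 1: Available directions.** Finite linear combinations of tanh units are dense in $L^4$ of any finite measure (Hornik (1991), Theorem 1). Each unit is an $L^4(\Lambda)$ limit of averages of nearby units. Hence $L^4(\Lambda)$ has a countable dense set $\mathcal D$ of functions
$$\psi(z)=\int b(\omega)\tanh(\omega\cdot(z,1))\,\mathcal N(0,I)(d\omega),\qquad b\text{ bounded}.$$

For $\psi\in\mathcal D$, put $w=M^{-1/2}(b(U^0_i))_{i\le M}$, where the $U_i^0$ are the rows of $U^0$. Let $\varphi^0$ be the update layer with weights $U^0$. By the strong law in $L^4(\Lambda)$, almost surely $w\cdot\varphi^0\to\psi$ for every $\psi\in\mathcal D$. We work on this event. The weight penalty gives
$$|\varphi(z)-\varphi^0(z)|\le\min\big(2,\;L_0^{1/2}M^{-1/4}|(z,1)|\big).$$
By dominated convergence,

$$w\cdot\varphi\to\psi\ \text{ in }L^4(\Lambda),\qquad|w\cdot\varphi|\le|w|\le\sup|b| .\tag{12}$$

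**Step 2: Approximating $\bar\tau$.** Let $\Omega_\rho=\{|\tau(x_K)|+|h(x_K)|\le\rho\}$. For large $\rho$, put
$$\tilde\tau(s,y)=\frac{\mathbb E[\tau^{(q)}(x_K)\,\omega(s)\,\ell(y,x_K);\Omega_\rho]}{\mathbb E[\omega(s)\,\ell(y,x_K);\Omega_\rho]},$$
with $\omega(s)$ as in (4). This is the conditional mean given $z_K$ and $\Omega_\rho$. It is bounded by $\rho$. On $\Omega_\rho$ the gradient of $\log(\omega\ell)$ is bounded, so $\tilde\tau$ has a Lipschitz constant independent of the weights and of $M$. By the Arzelà–Ascoli theorem, these functions lie in a compact subset of $L^4(\Lambda)$. Moreover,
$$(\bar\tau-\tilde\tau)(z_K)=\mathbb E\big[(\tau^{(q)}(x_K)-\tilde\tau(z_K))\mathbb 1_{\Omega_\rho^c}\,\big|\,z_K\big].$$
Its mean square is at most $2\mathbb E[|\tau(x_K)|^2+\rho^2;\Omega_\rho^c]$. This tends to zero as $\rho\to\infty$, uniformly over networks.

**Step 3: Optimality in $V$.** The objective is convex in $V$, so a stationary point minimizes it in $V$. For every $V'$,
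$$\|V\varphi(z_K)-\bar\tau(z_K)\|^2\le\|V'\varphi(z_K)-\bar\tau(z_K)\|^2+\mu|V'|^2 .$$
Cover the compact set of Step 2 by finitely many small balls centered in $\mathcal D^q$. Choose $V'$ by (12) for the center nearest to $\tilde\tau$. Then $|V'|$ stays bounded while $\mu\to0$. By (11), the upper limit of the right side can be made arbitrarily small. Hence

$$\|\hat\tau_K-\bar\tau(z_K)\|\to0,\tag{13}$$

which proves (5). □

## A.3 PROOF OF LEMMA 2: THE HESSIAN

**Step 1: Second variation.** Fix a hidden coordinate $j$. Add $tw$ to row $j$ of $W$, and add $tV'$ to $V$. Put $u=w\cdot\varphi$ and $\gamma=V'\varphi$. At a fixed input $z_i$, the activation $a_i^j$ changes by $\Delta_i=tb_i+t^2c_i+O(t^3)$, where
$$b_i=\big(1-(a_i^j)^2\big)u(z_i),\qquad c_i=-a_i^j\big(1-(a_i^j)^2\big)u(z_i)^2 .$$

Given $K$ and the system path, the new law of $(s_0,\dots,s_{K-1})$ has density
$$\prod_{i=1}^{K-1}\frac{\varrho(\xi_i^j-\Delta_i/\sigma)}{\varrho(\xi_i^j)}=1+tS_j+t^2Z_j+O(t^3)$$
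with respect to the old one. To compute the coefficients, let $\varrho_1=-\varrho'/\varrho$ and $\varrho_2=\varrho''/(2\varrho)$. Both are bounded and have mean zero under $\varrho$, and $\mathbb E[\xi\varrho_1(\xi)]=1$. With $\zeta_i^j=\sigma^{-1}b_i\varrho_1(\xi_i^j)$,

$$S_j=\sum_{i=1}^{K-1}\zeta_i^j,\qquad Z_j=\sum_{i=1}^{K-1}\Big(\frac{c_i}\sigma\varrho_1(\xi_i^j)+\frac{b_i^2}{\sigma^2}\varrho_2(\xi_i^j)+\zeta_i^j\sum_{i'<i}\zeta_{i'}^j\Big).\tag{14}$$

The remainder is uniform, because $u$ and $\varrho'''/\varrho$ are bounded. For general functions $u$ and $\gamma$, define

$$\begin{aligned}\mathcal H_j(u,\gamma)=\mathbb E\Big[&\big(|r|^2+\lambda|a_K|^2\big)Z_j+2\big(\lambda a_K^jb_K-r\cdot\gamma(z_K)\big)S_j\\&+|\gamma(z_K)|^2+\lambda\big(b_K^2+2a_K^jc_K\big)\Big].\end{aligned}\tag{15}$$

The coefficient of $t^2$ in $L$ is (15) with $r$ replaced by $\tau^{(q)}(x_K)-\hat\tau_K$, plus $\mu(|w|^2+|V'|^2)$. It is nonnegative at a second-order stationary point.

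Take $w$ and $V'$ from (12). Then $u,\gamma,S_j,Z_j$ stay bounded as $M\to\infty$. The weight penalty term tends to zero, and by (13) so does the effect of replacing $r$.

The residual $r$ is bounded in $L^4$, and $|a_K|^2\le d$. By (11) and Hölder's inequality, $\mathcal H_j$ is a bounded quadratic form on $L^4(\Lambda)$, uniformly in the weights and in $M$. Since $\mathcal D$ is dense, it follows that

$$\liminf_{M\to\infty}\ \inf_{(u,\gamma)\in\mathcal C}\mathcal H_j(u,\gamma)\ge0\quad\text{for every compact }\mathcal C\subset L^4(\Lambda;\mathbb R^{1+q}).\tag{16}$$

**Step 2: Averaging over hidden coordinates.** Let $u,\alpha\in\mathcal T_d$, $l\le q$ and $|\beta|\le1$. Let $\gamma_j(s,y)$ have $l$-th coordinate $\beta s^j\alpha(s,y)$ and all other coordinates zero. This direction writes $u$ into hidden coordinate $j$ and reads it one step later. The pairs $(u,\gamma_j)$ lie in a compact set, so (16) applies.

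We bound $d^{-1}\sum_j\mathcal H_j(u,\gamma_j)$. From now on, $C$ depends only on $T$, $\sigma$, $L_0$ and $\mathbb E|\tau(x_K)|^4$. The activity penalty and $|a_K|^2\le d$ give

$$\|a_k\|\le Cd^{1/4}\quad(k\le T),\qquad\big\|\lambda|a_K|^2\big\|\le(\lambda dL_0)^{1/2}\le Cd^{1/4}.\tag{17}$$

Condition on $K$, the system path and $\xi_0,\dots,\xi_{i-1}$. The $i$-th summand of $Z_j$ is then a bounded, centered function of $\xi_i^j$ alone. Summands with different pairs $(i,j)$ are therefore orthogonal, and
$$\Big\|d^{-1}\sum_jZ_j\Big\|\le Cd^{-1/2}.$$
By (17), the first term of (15) contributes at most $Cd^{-1/4}$ to the average. The other terms containing $\lambda$ contribute at most $C\lambda$. The term $|\gamma_j|^2$ contributes at most $C\beta^2$.

The remaining term is $-2\beta\,\mathbb E\big[r_l\,\alpha(z_K)\,d^{-1}\sum_js_{K-1}^jS_j\big]$. For $1\le i<k\le T$,
$$\frac1d\sum_js^j_{k-1}\zeta_i^j=\frac{u(z_i)}d\sum_j\Big(\xi^j_{k-1}+\frac{a^j_{k-1}}\sigma\Big)\big(1-(a_i^j)^2\big)\varrho_1(\xi_i^j).$$
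Setting the displayed activations to zero changes this by at most
$$C\big(d^{-1/2}|a_{k-1}|+d^{-1}|a_i|\,|\xi_{k-1}|\big).$$
The variables $a_i$ and $\xi_{k-1}$ are independent, so by (17) this error has norm at most $Cd^{-1/4}$.

What remains is $u(z_i)$ times an average of $d$ independent variables $\xi^j_{k-1}\varrho_1(\xi_i^j)$. They have bounded variance and mean $\mathbb 1_{i=k-1}$. Hence
$$\Big\|\frac1d\sum_js^j_{K-1}S_j-u(z_{K-1})\mathbb 1_{K\ge2}\Big\|\le Cd^{-1/4}.$$

Writing $\chi$ for the expectation in (6), we have shown
$$\frac1d\sum_j\mathcal H_j(u,\gamma_j)\le-2\beta\chi+C\beta^2+Cd^{-1/4}.$$
By (16), for large $M$ the left side is at least $-d^{-1/4}$, uniformly in $u,\alpha,l,\beta$. Taking $\beta=d^{-1/8}\operatorname{sign}\chi$ gives $|\chi|\le Cd^{-1/8}$. The sequence of stationary points was arbitrary, so (6) follows. □

## A.4 PROOF OF THEOREM 3

Suppose $p^y(\tau)=\tilde p^{\,y}(\tau)$ for all $y$.

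**(a)** Tweedie's formula (see Efron (2011)) reads $\nabla_y\log p(\ell(y,\cdot))=R^{-1}p^y(h)$. Thus $p(\ell(y,\cdot))$ and $\tilde p(\ell(y,\cdot))$ are proportional as functions of $y$. By uniqueness of Laplace transforms, the laws of $h(x)$ under $p$ and $\tilde p$ are proportional, hence equal. Since $h$ is continuous and injective, $p=\tilde p$.

**(b)** Convolutions of probability measures with a fixed nondegenerate Gaussian form a weakly closed convex set, which contains $\mathcal P$. So $p$ and $\tilde p$ have positive analytic densities with bounded derivatives. Multiply these densities by $e^{-h^2/(2R)}$ to get positive analytic Schwartz functions $A$ and $\tilde A$.

Put $I[F]=\int e^{\zeta x^3}F(x)\,dx$ and $E=\tilde A-(\tilde A(0)/A(0))A$. Equality of the posterior means gives

$$I[xA]\,I[E]=I[A]\,I[xE]\tag{18}$$

for real $\zeta$. Both sides are entire, so (18) also holds for $\zeta=it$.

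For a Schwartz function $F(x)=F_jx^j+O(x^{j+1})$, the stationary phase formula (Erdélyi (1956), §2.9, applied to each half-line) gives, as $t\to+\infty$,
$$t^{(j+1)/3}I[F]\to F_j\kappa_j,\qquad\kappa_j=\tfrac13\Gamma\big(\tfrac{j+1}3\big)\big(e^{i\pi(j+1)/6}+(-1)^je^{-i\pi(j+1)/6}\big).$$
Here $\kappa_j=0$ if $j\equiv2\pmod3$, and $|\kappa_j|=\Gamma(\frac{j+1}3)/\sqrt3$ otherwise.

If $E\not\equiv0$, it vanishes at the origin to a finite order $j\ge1$. Multiplying (18) by $t^{(j+3)/3}$ and letting $t\to\infty$ gives $\kappa_1\kappa_j=\kappa_0\kappa_{j+1}$. When $j\equiv1$ or $2\pmod3$, exactly one side is zero. When $j\equiv0\pmod 3$, taking absolute values gives
$$\frac{\Gamma(\frac{j+2}3)}{\Gamma(\frac{j+1}3)}=\frac{\Gamma(\frac23)}{\Gamma(\frac13)},$$
which contradicts the strict log-convexity of $\Gamma$. Thus $E\equiv0$, and normalization gives $p=\tilde p$.

**(c)** At $y=0$, the posterior means determine the characteristic function of the posterior on a dense set. Hence $p^0=\tilde p^{\,0}$. Dividing by $\ell(0,\cdot)>0$ and normalizing gives $p=\tilde p$.

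**(d)** The targets are continuous by dominated convergence. The numbers $p^0(\tau_l)$ determine the law of the observation process started from $p^0$. By hypothesis they determine $p^0$, and we conclude as in (c). □

## A.5 PROOF OF PROPOSITION 1

Let $x_k=(A_k,B_k,C_k)$ be the stationary solution of
$$A_k=w^{(1)}_{k-1},\qquad B_k=A_{k-1}w^{(2)}_{k-1},\qquad C_k=B_{k-1}^2-1,\qquad y_k=A_k^2+v_k,$$
with independent standard Gaussian noises. All moments are finite.

By symmetry, $A_k$ and $B_k$ have conditional mean zero given the observations. The variable $C_k=(A_{k-2}w^{(2)}_{k-2})^2-1$ is centered and independent of $(y_{k-1},y_k)$. Hence $\mathbb E[x_k|y_{k-1},y_k]=0$. For $k\ge3$, however,
$$\mathbb E[C_k|Y_k]=\mathbb E[A_{k-2}^2|y_{k-2}]-1,$$
which is not identically zero.

Near $\theta^0$, replace $s_{k-2}$ by $\sigma\xi_{k-2}$ in the computation of $\hat\tau_k$ for $k\ge3$. This changes $s_{k-2}$ by at most $|W|$. It therefore changes $a_{k-1}$ by $O(|W|^2)$ and $\hat\tau_k$ by $O(|V||W|^2)$, uniformly over paths. The modified output depends only on the network noise and the last two observations, as the output already does for $k\le2$. It is thus orthogonal to $x_k$. Consequently,
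$$L(\theta)\ge L(\theta^0)+\mu|\theta-\theta^0|^2-O(|\theta-\theta^0|^3).$$
So $\theta^0$ is a local minimum with Hessian at least $2\mu I$, and its output is zero. □
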